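# A short proof of the similarity matrix theorem for generic data from a union of independent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Aldroubi, Sekmen, Koku and Cakmak. Let the columns of $\mathbf W$ be generic data from a union $\mathcal U$ of independent subspaces of dimensions $d_1,\dots,d_M$. Let $\mathbf W=BP$, where the columns of $B$ lie in $\mathcal U$ and form a basis of the column space of $\mathbf W$. The theorem says that $Q^{d_{max}}$ is a similarity matrix for $\mathbf W$, where $Q=abs(P^TP)$ and $d_{max}=\max_i d_i$. The published proofs go through the connectivity, the diameter and the walks of a graph. We replace these steps by a single count of the positive entries of $Qx$ for a nonnegative vector $x$. If the $i$th subspace contains $n_i$ data points, the same count shows that the exponent $\max_i\lceil (n_i-1)/(n_i-d_i)\rceil\le d_{max}$ suffices. An example shows that this is the best exponent depending only on the $n_i$ and $d_i$.

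*Keywords:* Subspace segmentation; Union of subspaces; Similarity matrix; Nonnegative matrix; Shape interaction matrix

## 1. Introduction

This note concerns the clustering of data $\mathbf W=[w_1\cdots w_N]$ drawn from a union $\mathcal U=\bigcup_{i=1}^M S_i$ of unknown subspaces of $\mathbb R^D$. The model describes, for example, trajectories of points on moving rigid bodies [1] and, approximately, images of faces under varying illumination [2]. The clusters can be read off from a *similarity matrix*, whose $(j,l)$ entry is nonzero exactly when $w_j$ and $w_l$ lie in the same subspace.

Matrix factorizations are a standard source of such matrices. Costeira and Kanade [1] used the singular value decomposition (SVD), and Aldroubi and Sekmen [3] used the reduced row echelon form. For generic data from independent subspaces, Aldroubi, Sekmen, Koku and Cakmak placed these constructions under one theorem [4, Theorem 2], restated as Theorem 1 below.

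Their proof joins two data points by an edge when their coefficient vectors are not orthogonal. It shows that $d+1$ generic vectors in dimension $d$ give a connected graph [4, Lemma 2]. It then bounds the diameter for a larger set by passing to subsets of size $d+1$ [4, Lemma 3]. Finally, an induction on walks converts the diameter bound into positivity of a matrix power [4, Corollary 1], where loops are needed to lengthen short walks. The extension to CUR decompositions in [5] uses the same graph argument, and the later papers [6,7] quote these results. We know of no other proof in the literature.

The proof given here combines two older ideas. The first is to prove that a power of a nonnegative matrix is positive by counting the zeros of a vector under repeated multiplication. Lewin [8] treats fully indecomposable $n\times n$ matrices in this way and obtains the exponent $n-1$. The second is that two nonempty, mutually orthogonal sets of generic vectors in $\mathbb R^d$ have at most $d$ members in total. This count underlies the easy direction of the theorem of Lovász, Saks and Schrijver on orthogonal representations [9], and a case of it appears in [4, Lemma 2]. Our contribution is to apply it directly to the product $Qx$, which makes the whole graph argument unnecessary. No result from these papers is assumed in the proof of Theorem 1.

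### 1.1. Paper contributions

All statements concern generic data from independent subspaces (Assumptions 1).

- We prove [4, Theorem 2], with its original hypotheses and exponent, from one short lemma. The lemma uses only the dimension of an orthogonal complement.
- The same proof covers the binary version of $P^TP$ and gives the exponent $\max_i\lceil (n_i-1)/(n_i-d_i)\rceil$. In particular, $Q^2$ is a similarity matrix when $n_i\ge 2d_i-1$ for every $i$.
- For every choice of the numbers $n_i>d_i\geq 1$, we give data and a factorization for which no smaller exponent works.

## 2. Preliminaries

We use the terminology of [4].

**Definition 1** *(Independent subspaces).* Subspaces $S_1,\dots,S_M$ of $\mathbb R^D$ are *independent* if $\dim(S_1+\dots+S_M)=\sum_i\dim S_i$.

**Definition 2** *(Generic data).* Vectors $p_1,\dots,p_n$ in a space $S$ of dimension $d\ge1$ are *generic* for $S$ if $n>d$ and any $d$ of them form a basis of $S$.

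In particular, any $d$ or fewer of these vectors are linearly independent, and none of them is zero.

**Definition 3** *(Similarity matrix).* A symmetric matrix $\Xi_{\mathbf W}\in\mathbb R^{N\times N}$ is a *similarity matrix* for $\mathbf W$ if $\Xi_{\mathbf W}(j,l)\neq0$ holds exactly when $w_j$ and $w_l$ lie in the same subspace $S_i$.

**Definition 4** *(Absolute value and binary versions).* The matrix $abs(A)$ has entries $|A(j,l)|$. The matrix $bin(A)$ is obtained from $A$ by replacing each nonzero entry with $1$.

A vector or matrix is called *nonnegative* if all its entries are nonnegative.

## 3. Main results

We first prove the theorem, and then record what the proof gives for the exponent and for particular factorizations.

**Assumptions 1** *(Assumptions on data).* The subspaces $S_1,\dots,S_M\subset\mathbb R^D$ are independent and have dimensions $d_i\ge1$. Every column of $\mathbf W\in\mathbb R^{D\times N}$ lies in $\mathcal U=\bigcup_i S_i$. For each $i$, the $n_i$ columns lying in $S_i$ are generic for $S_i$. We write $\mathbf W_i$ for the matrix of these columns, and $d_{max}=\max_i d_i$.

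**Theorem 1** ([4, Theorem 2]). *Let $\mathbf W$ satisfy Assumptions 1. Suppose that $\mathbf W=BP$, where the columns of $B$ lie in $\mathcal U$ and form a basis of the column space of $\mathbf W$. Put $Q=abs(P^TP)$. Then $\Xi_{\mathbf W}=Q^{d_{max}}$ is a similarity matrix for $\mathbf W$.*

The proof needs one lemma.

**Lemma 1.** *Let $p_1,\dots,p_n$ be generic for $\mathbb R^d$, and let $Q(j,l)=|\langle p_j,p_l\rangle|$. If $x\in\mathbb R^n$ is nonnegative and has $s\ge1$ positive entries, then $Qx$ has at least $\min\{n,\;s+n-d\}$ positive entries.*

**Proof of lemma.** Let $E$ be the span of the $s$ vectors $p_l$ with $x(l)>0$. The entry

$$(Qx)(j)=\sum_{l}|\langle p_j,p_l\rangle|\,x(l)$$

is positive unless $p_j\in E^\perp$. If $s\ge d$, then $E^\perp=\{0\}$, which contains no $p_j$. If $s<d$, then $E^\perp$ has dimension $d-s$. It contains at most $d-s$ of the $p_j$, because any $d-s+1\le d$ of them are linearly independent. $\square$

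**Proof of Theorem 1.** The column space of $\mathbf W$ is $S_1+\dots+S_M$, so $B$ has $\sum_i d_i$ columns. Each lies in some $S_i$, and at most $d_i$ of them lie in $S_i$. Hence exactly $d_i$ lie in $S_i$, and they form a basis $B_i$ of $S_i$.

Reordering the basis leaves $P^TP$ unchanged, and reordering the data only relabels its indices. We may therefore take $B=[B_1\cdots B_M]$ and $\mathbf W=[\mathbf W_1\cdots\mathbf W_M]$. Write $\mathbf W_i=B_iP_i$. Uniqueness of coordinates gives $P=\operatorname{diag}(P_1,\dots,P_M)$, so

$$Q^k=\operatorname{diag}(Q_1^k,\dots,Q_M^k),\qquad Q_i=abs(P_i^TP_i).\tag{3.1}$$

The columns of $P_i$ are generic for $\mathbb R^{d_i}$, since the isomorphism $B_i:\mathbb R^{d_i}\to S_i$ carries them to the columns of $\mathbf W_i$.

Now start from a standard basis vector of $\mathbb R^{n_i}$ and apply Lemma 1 $k$ times. This shows that every column of $Q_i^k$ has at least

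$$\min\{n_i,\;1+k(n_i-d_i)\}\tag{3.2}$$

positive entries. Since $n_i-d_i\ge1$, for $k\ge d_i$ we have

$$1+k(n_i-d_i)\ \ge\ 1+(k-1)+(n_i-d_i)\ \ge\ n_i .$$

So for $k=d_{max}$, every entry of every block $Q_i^k$ is positive. The matrix (3.1) is symmetric and vanishes outside these blocks, so it is a similarity matrix. $\square$

The count (3.2) also gives the following result, which contains [4, Corollary 2].

**Corollary 1.** *Let $\mathbf W=BP$ be as in Theorem 1, and let $Q$ be $abs(P^TP)$ or $bin(P^TP)$. Then $Q^k$ is a similarity matrix for $\mathbf W$ for every integer*

$$k\ \ge\ k_0:=\max_i\left\lceil\frac{n_i-1}{n_i-d_i}\right\rceil .$$

*We always have $k_0\le d_{max}$, and $k_0\le2$ if $n_i\ge2d_i-1$ for all $i$.*

**Proof.** The number (3.2) equals $n_i$ exactly when $k(n_i-d_i)\ge n_i-1$. This holds for $k\ge k_0$. It holds for $k=d_{max}$ as shown above, and for $k=2$ when $n_i\ge2d_i-1$. The two choices of $Q$ are nonnegative and have their zeros in the same positions, so the same is true of their $k$th powers. $\square$

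**Remark 1.** In the language of Boolean matrices (see [10]), Lemma 1 says that $bin(Q)$ is $(n-d)$-indecomposable. The value $k_0$ could also be reached through graphs, by combining the $(n-d)$-connectivity from [9] with the standard diameter bound for such graphs. Here it comes from the proof of Theorem 1 itself.

The next example shows that $k_0$ cannot be lowered for any values of the $n_i$ and $d_i$.

**Example 1.** Let $n>d\ge1$ and $m=n-d$. Let $\Delta_{n,d}\in\mathbb R^{d\times n}$ be the matrix of $m$th differences,

$$(\Delta_{n,d}\,x)(a)=\sum_{t=0}^m(-1)^{m-t}\binom mt x(a+t),\qquad a=1,\dots,d .$$

Its kernel contains the restrictions to $\{1,\dots,n\}$ of all polynomials of degree less than $m$. It contains nothing else, because a kernel vector is determined by its first $m$ entries. A nonzero kernel vector thus has at most $m-1$ zeros, and so at least $d+1$ nonzero entries. Hence the columns of $\Delta_{n,d}$ are generic for $\mathbb R^d$.

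Columns $j$ and $l$ have disjoint supports when $|j-l|>m$. Therefore the $(1,n)$ entry of $\big(abs(\Delta_{n,d}^T\Delta_{n,d})\big)^k$ is zero whenever $km<n-1$.

Given numbers $n_i>d_i\ge1$, take

$$B=I,\qquad \mathbf W=P=\operatorname{diag}(\Delta_{n_1,d_1},\dots,\Delta_{n_M,d_M}),$$

and let the $S_i$ be the corresponding coordinate subspaces. The hypotheses of Theorem 1 hold, and $Q^k$ is not a similarity matrix for any $k<k_0$. When $n_i=d_i+1$ for all $i$, we have $k_0=d_{max}$.

### 3.1. The Shape Interaction Matrix

Let $r=\operatorname{rank}(\mathbf W)$, and let $\mathbf W=U\Sigma V^T$ be the skinny SVD, in which $\Sigma$ is $r\times r$. The Shape Interaction Matrix of [1] is $VV^T$. We recover [4, Theorem 3] by the blockwise factorization used there. The identification of $VV^T$ as a projection also appears in [5].

**Corollary 2.** *Let $\mathbf W$ satisfy Assumptions 1, and let $Q$ be $abs(VV^T)$ or $bin(VV^T)$. Then $Q^k$ is a similarity matrix for $\mathbf W$ for every $k\ge k_0$, and in particular for $k=d_{max}$.*

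**Proof.** Sort the data as $\mathbf W=[\mathbf W_1\cdots\mathbf W_M]$, and take skinny SVDs $\mathbf W_i=U_i\Sigma_iV_i^T$. The matrices

$$B=[U_1\Sigma_1\ \cdots\ U_M\Sigma_M],\qquad P=\operatorname{diag}(V_1^T,\dots,V_M^T)$$

satisfy the hypotheses of Theorem 1. The rows of $P$ are orthonormal, and they span the row space of $\mathbf W$ because $B$ has independent columns. So $P^TP$ and $VV^T$ are both the orthogonal projection onto that row space, and Corollary 1 applies. $\square$

### 3.2. Reduced row echelon form and skeleton decomposition

The other two constructions of [4, Theorems 5 and 6] follow as in that paper, now with the exponent $k_0$.

**Corollary 3.** *Let $\mathbf W$ satisfy Assumptions 1 and have rank $r$. Let $P$ be either*

1. *the matrix of nonzero rows of the reduced row echelon form of $\mathbf W$, or*
2. *the matrix $A^{-1}R$, where $A$ is an invertible $r\times r$ submatrix of $\mathbf W$ and $R$ consists of the rows of $\mathbf W$ that meet $A$.*

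*If $Q$ is $abs(P^TP)$ or $bin(P^TP)$, then $Q^k$ is a similarity matrix for $\mathbf W$ for every $k\ge k_0$.*

**Proof.** In the first case, $\mathbf W=BP$, where $B$ consists of the pivot columns of $\mathbf W$. In the second case, let $B$ consist of the $r$ columns of $\mathbf W$ that meet $A$. They are independent, so $\mathbf W=BX$ for some $X$. Restricting to the rows that meet $A$ gives $R=AX$, so $X=P$. In both cases $B$ is a basis made of columns of $\mathbf W$, and Corollary 1 applies. $\square$

## 4. Conclusion

For generic data from independent subspaces and a basis drawn from their union, the matrix $abs(P^TP)$ splits into one block for each subspace. Multiplication by the $i$th block gives a nonzero nonnegative vector at least $n_i-d_i$ more positive entries, or makes all its entries positive. This observation proves the main theorem of [4] without graph theory. It also gives the best exponent that depends only on the dimensions and the cluster sizes.
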